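\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsthm}
\usepackage{mathtools}
\usepackage{mathpazo}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\title{\textbf{A Short Proof that 1D Variational Autoencoders\\ Have Zero Approximation Error}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
As its output noise shrinks, a Gaussian variational autoencoder (VAE) can match a given one-dimensional density while its encoder matches the true posterior.
This is the theorem in Doersch's tutorial~\cite{doersch}.
We give a short proof that uses only first derivatives and covers every continuous positive density.
It rests on an exact three-term formula for the Kullback--Leibler (KL) divergence, together with clipping the decoder's output at a level that grows as the noise shrinks.
We also show that the clipping can be dropped whenever the data has a finite moment of some positive order, and that otherwise no fixed decoder works.
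\end{abstract}

\hspace*{3.6mm}\textit{Keywords:} variational autoencoders, approximation error, reparameterization

\section{Introduction}

A variational autoencoder~\cite{kingma,rezende} is trained on a lower bound for the log-likelihood of the data.
The bound is tight only if the encoder agrees with the posterior distribution of the latent variable.
But the encoder is Gaussian, and the posterior usually is not.
Does this leave an error that no amount of network capacity can remove?

Doersch~\cite[Appendix A]{doersch} argued that in one dimension it does not, for positive smooth densities with bounded derivatives.
His argument finds the limiting shape of the posterior.
It rescales the latent variable, expands the decoder in an infinite Taylor series, regroups the result as a Gaussian, and fixes a constant by normalization.
Dai and Wipf~\cite[Section 2.1]{dai} give a multidimensional version with full encoder covariance, again by comparing rescaled densities in the limit.
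Reizinger et al.~\cite{reizinger} expand the optimized lower bound at small noise, under global bounds on the decoder's derivatives, and Nielsen et al.~\cite{nielsen} treat the zero-noise limit using delta functions.

In this note we compute the divergence exactly before taking any limit.
It turns out to be a sum of three terms, each of which tends to zero for an elementary reason.
The main text explains the idea.
Appendix~\ref{app:main} contains the statement and the entire proof, and can be read alone.
Appendix~\ref{app:fixed}, which that proof does not use, determines when a single decoder can serve at all noise levels.

\subsection{Preliminaries: The Two Errors}

Write $\phi$ for the standard normal density and $P_{gt}$ for the density of the data.
A VAE with decoder $f_\sigma$ draws $z\sim\mathcal{N}(0,1)$ and outputs $f_\sigma(z)$ plus Gaussian noise of standard deviation $\sigma$.
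This defines an output density $P_\sigma(X)$ and a posterior $P_\sigma(z|X)$.
Given a Gaussian encoder $Q_\sigma(z|X)$, the training objective at a datapoint $X$ is
\[
 \log P_\sigma(X)-\mathcal{D}\left[Q_\sigma(z|X)\|P_\sigma(z|X)\right],
\]
where $\mathcal{D}$ is the KL divergence.
So there are two things that can go wrong: $P_\sigma(X)$ can differ from $P_{gt}(X)$, and the divergence can be positive.
As in~\cite{doersch}, ``zero approximation error'' means that the decoder and encoder can be chosen so that, at each $X$, both errors vanish as $\sigma\to0$.

\section{Removing the Approximation Error}

\subsection{Setting up the model}

We start from Doersch's construction, which is inverse transform sampling~\cite{devroye}.
Let $f$ be the increasing function that turns a standard normal sample into a sample from $P_{gt}$, and let $g$ be its inverse.
An uncertainty of $\sigma$ in $X$ corresponds to an uncertainty of about $\sigma g'(X)$ in $z$, so the encoder produces
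\[
 z=g(X)+\sigma g'(X)\epsilon,\qquad \epsilon\sim\mathcal{N}(0,1).
\]
Our only change is a standard truncation: the decoder $f_\sigma$ is $f$ with its output clipped to $[-1/\sigma,1/\sigma]$.

\subsection{Computing the divergence}

How can we evaluate the divergence without knowing what the posterior looks like?
We encode $X$, decode the result, and measure the reconstruction error in units of the noise: $r=(f_\sigma(z)-X)/\sigma$.\footnote{Writing $z$ in terms of $\epsilon$ is the reparameterization trick of~\cite{kingma,rezende}. The standardized residual appears in Dinh et al.~\cite[Appendix C]{dinh}. Our formula is the usual variational identity, evaluated in these variables for Doersch's encoder.}
Bayes' rule then shows that the divergence equals
\[
 \log\frac{P_\sigma(X)}{P_{gt}(X)}+\frac{\sigma^2g'(X)^2}{2}+\frac{E[r^2]-1}{2}.
\]
The first term vanishes in the limit because a slight blur barely changes a continuous density.
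The second is a constant times $\sigma^2$.
For the third, $f$ undoes $g$, so the chain rule gives $r\to\epsilon$, and $E[\epsilon^2]=1$.

\subsection{Interpreting the clipping}

Why clip at all?
A Gaussian encoder occasionally produces a very large $z$, and the divergence charges for the square of whatever the decoder makes of it.
Clipping keeps these rare events from dominating $E[r^2]$.

Some precaution of this kind is needed.
The argument in~\cite{doersch} uses the same $f$ for every $\sigma$, and ends once the rescaled posterior density converges pointwise to the rescaled encoder density.
That convergence does hold: with or without clipping, each factor in Equation~\ref{eq:ratio} below tends to $1$ for fixed $\epsilon$.
However, it does not imply that the divergence tends to zero, or even that it is finite.
Appendix~\ref{app:fixed} proves that the unclipped construction works if $P_{gt}$ has a finite moment of some positive order, and that otherwise \textit{every} decoder that is independent of $\sigma$ fails.
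To cover all the densities allowed in~\cite{doersch}, then, the learner must be free to choose a decoder for each $\sigma$, as it is in the formulation of~\cite{dai}.

\section{Examples}

\subsection{Gaussian data}

If $P_{gt}=\phi$, then $f$ and $g$ are the identity.
Without clipping we have $r=\epsilon$ and $P_\sigma=\mathcal{N}(0,1+\sigma^2)$, so the three terms add up to
\[
 \frac12\left(\sigma^2-\log(1+\sigma^2)+\frac{\sigma^2X^2}{1+\sigma^2}\right).
\]
This agrees with the closed form for the divergence between the encoder $\mathcal{N}(X,\sigma^2)$ and the posterior $\mathcal{N}\bigl(X/(1+\sigma^2),\,\sigma^2/(1+\sigma^2)\bigr)$.

\subsection{Heavy-tailed data}

The density
\[
 P_{gt}(X)\propto\frac{1}{\sqrt{e+X^2}\,\bigl(\log(e+X^2)\bigr)^2}
\]
is positive and smooth, and each of its derivatives is bounded, so it meets the assumptions of~\cite{doersch}.
Its tails are of order $1/(|X|\log^2|X|)$, so all its moments of positive order are infinite.
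By Appendix~\ref{app:fixed}, the unclipped decoder gives an infinite divergence for every $X$ and every $\sigma$.
By Appendix~\ref{app:main}, the clipped decoder gives a divergence that tends to zero.

\appendix

\section{Proof that both errors vanish for every continuous positive density.}
\label{app:main}

Let $P_{gt}$ be a continuous, everywhere positive probability density on $\mathbb{R}$.
We show that there are continuous decoders $f_\sigma$ and Gaussian encoders $Q_\sigma$ such that, for every $X$, as $\sigma\to0$,
\begin{equation}
 P_\sigma(X)\to P_{gt}(X)
 \qquad\text{and}\qquad
 \mathcal{D}\left[Q_\sigma(z|X)\|P_\sigma(z|X)\right]\to0.
 \label{eq:claim}
\end{equation}
Here $P_\sigma(X)$ and $P_\sigma(z|X)$ are the marginal and the conditional of the joint density $\mathcal{N}(X|f_\sigma(z),\sigma^2)\,\phi(z)$.\footnote{By Scheff\'e's lemma, probability densities that converge pointwise to a probability density converge in $L^1$. So $P_\sigma\to P_{gt}$ in total variation and in distribution as well.}

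Let $F$ and $G$ be the distribution functions of $P_{gt}$ and $\phi$, and put $g=G^{-1}\circ F$ and $f=g^{-1}$.
Both are increasing, continuously differentiable bijections of $\mathbb{R}$.
Differentiating $F=G\circ g$ gives $P_{gt}(X)=\phi(g(X))g'(X)$, so $f(z)$ has density $P_{gt}$ when $z\sim\mathcal{N}(0,1)$.
Take
\[
 f_\sigma=\max\bigl(-1/\sigma,\min(f,1/\sigma)\bigr),
 \qquad
 Q_\sigma(z|X)=\mathcal{N}\bigl(z\,|\,g(X),\sigma^2g'(X)^2\bigr).
\]
Fix $X$, and let $\sigma$ be small enough that $1/\sigma>|X|+1$.

First, the marginal.
Under the prior, $f_\sigma(z)$ still has density $P_{gt}$ on $[X-1,X+1]$, and its values outside this interval contribute at most $\phi(1/\sigma)/\sigma\to0$ to $P_\sigma(X)$.
Since $P_{gt}$ is continuous and bounded on the interval, dominated convergence gives
\begin{equation}
 P_\sigma(X)=\int_{|t|\le1/\sigma}P_{gt}(X+\sigma t)\,\phi(t)\,dt+o(1)\;\to\;P_{gt}(X).
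 \label{eq:marginal}
\end{equation}

Next, the divergence.
Write a sample from $Q_\sigma$ as $z=g(X)+\sigma g'(X)\epsilon$ with $\epsilon\sim\mathcal{N}(0,1)$, and let $r=(f_\sigma(z)-X)/\sigma$.
Then $Q_\sigma(z|X)=\phi(\epsilon)/(\sigma g'(X))$ and $P_\sigma(z|X)=\phi(r)\phi(z)/(\sigma P_\sigma(X))$.
Substituting $g'(X)=P_{gt}(X)/\phi(g(X))$, we get
\begin{equation}
 \frac{Q_\sigma(z|X)}{P_\sigma(z|X)}
 =\frac{P_\sigma(X)}{P_{gt}(X)}\cdot\frac{\phi(g(X))}{\phi(z)}\cdot\frac{\phi(\epsilon)}{\phi(r)}.
 \label{eq:ratio}
\end{equation}
Take logarithms and average over $\epsilon$, using $E[z^2]=g(X)^2+\sigma^2g'(X)^2$:
\begin{equation}
 \mathcal{D}\left[Q_\sigma(z|X)\|P_\sigma(z|X)\right]
 =\log\frac{P_\sigma(X)}{P_{gt}(X)}+\frac{\sigma^2g'(X)^2}{2}+\frac{E[r^2]-1}{2}.
 \label{eq:gap}
\end{equation}

It remains to show that $E[r^2]\to1$.
The function $h(t)=f(g(X)+tg'(X))-X$ has $h(0)=0$ and $h'(0)=1$.
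For fixed $\epsilon$ we have $f(z)\to X$, so eventually no clipping occurs, and $r=h(\sigma\epsilon)/\sigma\to\epsilon$.
Let $L=\max_{|t|\le1}|h'(t)|$.
If $|\sigma\epsilon|\le1$, then $|r|\le L|\epsilon|$, because clipping never moves a point away from $X$.
If $|\sigma\epsilon|>1$, then $|r|\le2/\sigma^2\le2\epsilon^2$.
Hence $r^2\le L^2\epsilon^2+4\epsilon^4$, and dominated convergence gives $E[r^2]\to E[\epsilon^2]=1$. \qed

\section{Proof that a fixed decoder suffices exactly when some moment is finite.}
\label{app:fixed}

Keep the assumptions and notation of Appendix~\ref{app:main}.
We show that Equation~\ref{eq:claim} can be achieved with a decoder independent of $\sigma$ if and only if
\begin{equation}
 M=\int|x|^\alpha P_{gt}(x)\,dx<\infty\quad\text{for some }\alpha>0,
 \label{eq:moment}
\end{equation}
and that in this case the unclipped $f$ achieves it with the same encoder.

Suppose Equation~\ref{eq:moment} holds, and use $f$ in place of $f_\sigma$.
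Equations~\ref{eq:marginal} through~\ref{eq:gap} are unchanged, and $r=h(\sigma\epsilon)/\sigma\to\epsilon$, so we need only a new dominating function.
Since $f$ is monotone, $|f|\ge|f(z)|$ on one of the two half-lines ending at $z$.
That half-line has prior probability at least $G(-|z|)\ge\phi(|z|+1)$, and therefore
\[
 |f(z)|^\alpha\le M/\phi(|z|+1).
\]
Using this for $|t|>1$, and $|h(t)|\le L|t|$ for $|t|\le1$, we find a constant $K>0$ such that $|h(t)|\le K|t|e^{Kt^2}$ for all $t$.
Once $\sigma^2\le1/(8K)$, this gives $r^2\le K^2\epsilon^2e^{\epsilon^2/4}$, which has finite expectation.

Conversely, let $u$ be any measurable decoder, independent of $\sigma$, for which $P_\sigma\to P_{gt}$ in distribution.
The model's output also converges in distribution to $u(z)$ with $z\sim\mathcal{N}(0,1)$, so $u(z)$ has density $P_{gt}$.
Suppose the divergence is finite for even one $\sigma$, one $X$, and one Gaussian $Q$.
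The variance $s^2$ of $Q$ is then positive, since the posterior has a density.
Now $\log Q(z)-\log P_\sigma(z|X)$ equals $(u(z)-X)^2/(2\sigma^2)$ plus a polynomial in $z$, so $\int u^2Q\,dz<\infty$.
For $0<\theta<\min(1,s^2)$, H\"older's inequality gives
\[
 \int|u|^{2\theta}\phi\,dz
 \le\left(\int u^2Q\,dz\right)^{\theta}
 \left(\int\bigl(\phi\,Q^{-\theta}\bigr)^{1/(1-\theta)}dz\right)^{1-\theta}.
\]
The last integral is finite, because $\log(\phi\,Q^{-\theta})$ is a quadratic with leading coefficient $(\theta/s^2-1)/2<0$.
The left side equals $\int|x|^{2\theta}P_{gt}(x)\,dx$, so Equation~\ref{eq:moment} holds with $\alpha=2\theta$. \qed

\end{document}
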